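# A Law of the Iterated Logarithm for Per-Feature Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal second-order classifiers keep one scale per feature, and their mistake bounds charge a comparator according to the features it uses. In the bound of Orabona, Crammer and Cesa-Bianchi, this adaptivity costs a factor $\sqrt{d\ln T}$ in the excess of mistakes over hinge loss.

We determine how far deterministic algorithms can reduce this factor. In every dimension $d\ge2$ the optimal factor is $\sqrt{(2+o(1))\,d\ln\ln T}$, and it is $\sqrt{(2+o(1))\,d\ln T}$ for the scale-invariant form of the bound. A bound that charges each feature only for its own sum of squares is attainable exactly when it passes the Kolmogorov–Erdős integral test. On the other hand, no algorithm that keeps the Perceptron's guarantee up to a constant can improve the order of the original bound for rare features. The lower bounds come from an adversary that uses some features to bet on the algorithm's predictions.

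## 1 Introduction

The Perceptron treats all directions alike. On instances in the unit ball, its number of mistakes $M$ exceeds the cumulative hinge loss $L(u)$ of any comparator $u$ by at most $\|u\|\sqrt M$. The second-order Perceptron (Cesa-Bianchi et al., 2005) and AROW (Crammer et al., 2009) adapt to the correlations in the data, and in high dimension they are run with diagonal matrices. Building on Orabona and Crammer (2010), Orabona, Crammer and Cesa-Bianchi (2015, Section 6.3) proved that the diagonal second-order Perceptron with parameter $r>0$ satisfies

$$M\le L(u)+\sqrt{\sum_{i=1}^d u_i^2(r+V_i)}\;\sqrt{\sum_{i=1}^d\ln\Big(1+\frac{V_i}{r}\Big)},\tag{1}$$

where $V_i$ is the sum of the squared values of feature $i$ over the mistakes. Suppose that $u$ relies on rare features, in the sense that

$$\sum_{i=1}^d u_i^2V_i\le s\|u\|^2 .\tag{2}$$

They deduced that, for large $L(u)$, the excess $M-L(u)$ is at most of order $\|u\|\sqrt{(r+s)\,d\ln L(u)}$.

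Related guarantees are known for regret, starting with Duchi et al. (2011) and McMahan and Streeter (2010). Later per-feature bounds hold for all comparators without tuning (Kotłowski, 2017; Cutkosky and Orabona, 2018; Kempka et al., 2019; Mhammedi and Koolen, 2020). They yield mistake bounds through the hinge loss, and some remove the dependence on $L(u)$ for rare features. All of them pay a logarithm on frequent features, which is necessary for regret (Streeter and McMahan, 2012). Trade-offs between the regrets against different comparators are also known (Even-Dar et al., 2008).

These lower bounds do not carry over to mistakes, because the hinge loss overestimates the number of mistakes. A mistake bound is closer to a balancing game (Spencer, 1977), in which the algorithm chooses the signs of the vectors being added. Choosing signs can be better than tossing coins. The Perceptron keeps its sum within $\sqrt M$ forever, whereas a random walk obeys the law of the iterated logarithm. One might therefore hope to replace the last factor of (1) by $O(\sqrt d)$. We know of no earlier lower bound that excludes this.

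In this paper we show that the advantage over coin tossing disappears as soon as two features are measured on separate scales. For $d\ge2$, the optimal replacement for the sum of logarithms in (1) is $(2+o(1))\,d\ln\ln T$ over $T$ steps, with Khinchin's constant $2$. We find the optimal order for all $d$, $r$ and $T$, including the scale-invariant case $r=0$ (Section 4).

This improvement has a price. Any algorithm that keeps the Perceptron's bound up to a constant factor suffers an excess of order $\|u\|\sqrt{s\,d\ln L(u)}$ under (2). The rare-feature bound of Orabona et al. is thus optimal for this class in all four parameters, and we give an algorithm in the class that attains it. We also characterize the attainable bounds of the form $\sum_i|u_i|\phi(V_i)$ by an integral test (Section 5). Finally, we show that the diagonal second-order Perceptron itself pays the full logarithm, even on separable data (Section 6).

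Our upper bounds use known tools: the method of mixtures (Robbins and Siegmund, 1970), the improper prior of Koolen and van Erven (2015), and a mixture of Sasai et al. (2019). The main contribution is the lower bounds. They borrow from Ville (1939) and Shafer and Vovk (2001) the idea that a gambler can profit from any sequence that is too well balanced. What is new is to store the gambler's capital in a feature, with stakes whose squares have a bounded sum on every path. The winnings then become excess mistakes against a comparator that uses only rare features.

## 2 Online binary classification

At each step $t$ the algorithm receives $x_t\in\mathbb R^d$ with Euclidean norm $\|x_t\|\le1$, predicts $\hat y_t\in\{-1,+1\}$, and is told the label $y_t$. Let $\mathcal M$ be the set of steps with $\hat y_t\ne y_t$, and let

$$M=|\mathcal M|,\qquad L(u)=\sum_t\big[1-y_tu^\top x_t\big]_+ .$$

All algorithms in this paper are deterministic. The lower bounds allow them to be nonlinear, to update on every step, and to know the horizon.

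### 2.1 Further notation and definitions

Fix $r\ge0$. With the convention $0/0=0$, define

$$\theta=\sum_{t\in\mathcal M}y_tx_t,\qquad V_i=\sum_{t\in\mathcal M}x_{t,i}^2,\qquad Y_i=\frac{\theta_i}{\sqrt{r+V_i}},\qquad \Phi=\sum_{i=1}^dY_i^2,$$

and $\|u\|_D^2=\sum_iu_i^2(r+V_i)$. A mistake on $(x,y)$ changes $Y_i$ to

$$\sqrt{1-q_i}\;Y_i+y\,\mathrm{sign}(x_i)\sqrt{q_i},\qquad\text{where}\quad q_i=\frac{x_i^2}{r+V_i+x_i^2}.\tag{3}$$

Let $\Psi(d,r,T)$ be the infimum of the numbers $\Psi$ for which some algorithm guarantees

$$M\le L(u)+\sqrt\Psi\,\|u\|_D$$

for all $u\in\mathbb R^d$ and all sequences of length at most $T$. Define

$$S(T)=\min\Big\{T,\ \ln\Big(1+\frac T{dr}\Big)\Big\},$$

with $S(T)=T$ when $r=0$. Bound (1) gives $\Psi(d,r,T)\le d\ln(1+T/(dr))$.

**Lemma 1.** *For every $u$,*

$$M\le L(u)+u^\top\theta\le L(u)+\sqrt\Phi\,\|u\|_D .$$

*If every step is a mistake, the first inequality is an equality whenever $|u^\top x_t|\le1$ for all $t$, and both are equalities for some unit vector $u$.*

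*Proof.* Sum $1\le[1-y_tu^\top x_t]_++y_tu^\top x_t$ over $\mathcal M$ and apply Cauchy–Schwarz. The summed inequality is an equality when $|u^\top x_t|\le1$. For the last claim, take $u_i$ proportional to $\theta_i/(r+V_i)$, or any unit vector if $\theta=0$. ∎

In Sections 4 and 5 the adversary always sets $y_t=-\hat y_t$, so that every step is a mistake. Since the algorithm is deterministic, the resulting sequence can be written down in advance.

## 3 Potentials and stakes

All our upper bounds are instances of one scheme. Here $x_t^2$ denotes the coordinatewise square.

> **Algorithm 1.** Parameter: a potential $P(\theta,V)\in[0,\infty]$. Start with $\theta=V=0$. For $t=1,2,\dots$
>
> 1. Receive $x_t$ and compute $P_\pm=P(\theta\pm x_t,\,V+x_t^2)$.
> 2. Predict $+1$ if $P_+\ge P_-$, and $-1$ otherwise.
> 3. After a mistake, add $y_tx_t$ to $\theta$ and $x_t^2$ to $V$.

A mistake moves the potential to $\min\{P_+,P_-\}$. The choice $P=\|\theta\|^2$ gives the Perceptron, and $P=\Phi$ gives the diagonal second-order Perceptron. Our potentials are built from the functions $E_\lambda(\theta,V)=\cosh(\lambda\theta)e^{-\lambda^2V/2}$ of scalar arguments. Since $\cosh a\le e^{a^2/2}$, they satisfy

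$$\tfrac12E_\lambda(\theta+x,V+x^2)+\tfrac12E_\lambda(\theta-x,V+x^2)\le E_\lambda(\theta,V).\tag{4}$$

The next lemma is the main tool for the lower bounds. It says that a gambler with a fixed budget of squared stakes wins whenever the process (3) stays bounded for long enough. By *stakes* we mean real numbers $b_t$ that depend only on $y_1,\dots,y_{t-1}$.

**Lemma 2.** *Let $\psi\ge1$ and $\Gamma=e^{\psi^2/2}$. Let $q_1,\dots,q_n\in(0,1/(4\psi^4)]$ have sum $Z\ge12\Gamma$. Given $|\xi_0|\le\psi$, define $\xi_t=\sqrt{1-q_t}\,\xi_{t-1}+\sqrt{q_t}\,y_t$. There are stakes such that, for all $y\in\{-1,+1\}^n$:*

*(a) $b_t^2\le q_t$ for all $t$, and $\sum_tb_t^2\le1$;*

*(b) $\sum_{j\le t}b_jy_j\ge-1/\psi$ for all $t$;*

*(c) if $|\xi_t|\le\psi$ for all $t\le n$, then $\displaystyle\sum_tb_ty_t\ge K:=\frac1{12\psi}\sqrt{Z/\Gamma}$.*

*Proof.* Let $G_t=e^{\xi_t^2/2}$. Consider a step with $|\xi_{t-1}|\le\psi$, and write $\xi=\xi_{t-1}$, $q=q_t$ and $a=\sqrt{q(1-q)}\,\xi$. Then $|a|\le\psi\sqrt q\le1/2$, and $G_t=\bar G_t+\beta_ty_t$ with

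$$\bar G_t=e^{((1-q)\xi^2+q)/2}\cosh a,\qquad \beta_t=e^{((1-q)\xi^2+q)/2}\sinh a .$$

From $\ln\cosh a\ge a^2/2-a^4/12$ and $q\xi^2,\,q\xi^4\le1/4$ we get

$$\ln\frac{\bar G_t}{G_{t-1}}\ge q\Big(\frac12-\frac{q\xi^2}2-\frac{q\xi^4}{12}\Big)\ge\frac q3 .$$

We also have $|\beta_t|\le G_{t-1}e^{1/8}\cosh(1/2)\,|a|$ and $G_t\le e^{5/8}G_{t-1}$. Therefore

$$\bar G_t-G_{t-1}\ge\tfrac13q_tG_{t-1},\qquad\beta_t^2\le2\psi^2q_tG_{t-1}^2,\qquad G_t\le2\Gamma.\tag{5}$$

Let $Z_t=\sum_{j\le t}q_jG_{j-1}$, and let $\tau$ be the first $t$ such that $|\xi_t|>\psi$ or $Z_t\ge Z$. Since $G_j\ge1$, we have $\tau\le n$. Moreover, $Z_\tau\le Z+\Gamma/4\le2Z$. Summing (5) gives, for $t\le\tau$,

$$-\sum_{j\le t}\beta_jy_j\ge\frac{Z_t}3-2\Gamma,\qquad\sum_{j\le t}\beta_j^2\le2\psi^2\Gamma Z_t\le4\psi^2\Gamma Z .$$

Set $b_t=-\beta_t/(2\psi\sqrt{\Gamma Z})$ for $t\le\tau$, and $b_t=0$ afterwards. Both $\beta_t$ and the event $t\le\tau$ are determined by the earlier signs.

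The second inequality above gives $\sum_tb_t^2\le1$, and (5) gives $b_t^2\le q_t\Gamma/(2Z)\le q_t$. This is (a). The first inequality gives $\sum_{j\le t}b_jy_j\ge-\sqrt{\Gamma/Z}/\psi$, which implies (b). In case (c) we have $Z_\tau\ge Z$, so $Z_\tau/3-2\Gamma\ge Z/6$, and the gain is at least $K$. ∎

## 4 Diagonal and scale-invariant bounds

We begin with the algorithm. Define

$$g(Y)=\int_0^\infty\big(\cosh(\lambda Y)-1\big)e^{-\lambda^2/2}\,\frac{d\lambda}\lambda .$$

**Theorem 1.** *Let $r\ge0$ and $S=S(M)$. Algorithm 1 with $P=\sum_ig(Y_i)$ satisfies $M\le L(u)+\sqrt\Phi\,\|u\|_D$ for all $u$, where*

$$\Phi\le2d\,\min\Big\{2\ln(1+S),\ \ln\big(1+2(1+S)\ln(1+S)\big)\Big\}.$$

*Proof.* Let $\Lambda$ be the sum, over all mistakes and all features, of the numbers $q_i$ in (3). Clearly $\Lambda\le dM$. If $r>0$, the inequality $q\le-\ln(1-q)$ and concavity give

$$\Lambda\le\sum_i\ln\Big(1+\frac{V_i}r\Big)\le d\ln\Big(1+\frac M{dr}\Big).$$

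Hence $\Lambda\le dS$.

By Lemma 3(a) in the Appendix, each mistake raises $P$ by at most $0.6\sum_iq_i$. Thus $P\le0.6\Lambda\le dS$. Put $w=\Phi/(2d)$, and assume $w>0$. Lemma 3(b) and the convexity of $(e^w-1)/w$ give

$$e^{w/2}\le\frac{e^w-1}w\le1+\frac Pd\le1+S .$$

So $w\le2\ln(1+S)$, and then $e^w\le1+(1+S)w\le1+2(1+S)\ln(1+S)$. Lemma 1 finishes the proof. ∎

The algorithm needs $O(d)$ evaluations of $g$ per step and no horizon. Since $g(Y)\ge Y^2/2$, the proof also gives $\Phi\le1.2\Lambda$, so the algorithm satisfies (1) up to a factor $\sqrt{1.2}$ in the excess. For $r=0$, its predictions do not change when individual features are rescaled.

We now prove the matching lower bound.

**Theorem 2.** *Let $d\ge2$, $r\ge0$, $T\ge1$ and $S=S(T)$. Then $\Psi(d,r,T)\ge\frac d4\min\{1,S\}$. Moreover,*

$$\Psi(d,r,T)\ge d(\psi^2-3)$$

*for every $\psi\ge2$ such that $S\ge2^{14}\psi^{10}e^{\psi^2/2}$.*

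*Proof.* By Lemma 1, it suffices to force these values of $\Phi$ on a sequence in which every step is a mistake. Split the features into two groups $I$ and $J$, each of size at least $d/3$. Every instance will be constant on each group.

For the first claim, let $x_t$ be a unit vector of this form that is orthogonal to the current $\theta$. After $T$ steps, $\|\theta\|^2=T$ and $V_i\le3T/d$. Hence

$$\Phi\ge\frac T{r+3T/d}\ge\frac d4\min\{1,S\}.$$

For the second claim, set

$$\rho=\frac T{d(e^S-1)},\qquad n=\lfloor T/2\rfloor,\qquad q=\frac S{4\psi^4T}.$$

We have $\rho\ge r$. Replacing $r$ by $\rho$ can only decrease $\Phi$, so we compute $Y_i$ with $\rho$. Write $x_I$, $\theta_I$, $Y_I$ and $A_I$ for the common values of $x_{t,i}$, $\theta_i$, $Y_i$ and $\rho+V_i$ on $I$, and likewise for $J$.

We apply Lemma 2 with all $q_t$ equal to $q$. Since $S\le T$, we have $q\le1/(4\psi^4)$. Also $S/(12\psi^4)\le Z\le S/8$, so the assumption on $S$ gives $Z\ge12\Gamma$ and $K\ge3\psi^2$.

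To *drive* a group means to give its features the value $\sqrt{qA/(1-q)}$, where $A$ is the current $A_I$ or $A_J$. This divides $A$ by $1-q$. By (3), the group's $Y$ then follows the recursion of Lemma 2.

*Phase 1.* Drive $I$, and set $x_J=\sqrt\rho\,b_t$ with the stakes of Lemma 2. Stop as soon as $|Y_I|>\psi$, or after $n$ steps. By (a), $A_J\le2\rho$.

If $|Y_I|$ never exceeds $\psi$, then (c) gives $Y_J^2\ge K^2/2$. Hence $\Phi\ge dK^2/6\ge d\psi^2$ and we are done. We are also done if the phase ends with both $|Y_I|>\psi$ and $|Y_J|>\psi$.

*Phase 2.* In the remaining case, $|Y_I|>\psi\ge|Y_J|$. Let $A_*$ be the current value of $A_I$, and let $\sigma$ be the sign of $\theta_I$. Exchange the roles of the groups: drive $J$, and set $x_I=\sigma\sqrt{A_*}\,b_t/\psi$, with new stakes from Lemma 2 for $\xi_0=Y_J$. Stop as soon as $|Y_J|>\psi$, or after $n$ steps. At the end,

$$A_I\le A_*(1+\psi^{-2}),\qquad\sigma\theta_I\ge\sqrt{A_*}\,\Big(\psi+\frac1\psi\sum_tb_ty_t\Big),$$

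where the sum is over the steps of this phase.

If $|Y_J|$ never exceeds $\psi$, then (c) gives $Y_I^2\ge K^2/(2\psi^2)\ge3\psi^2$, so $\Phi\ge d\psi^2$. Otherwise $Y_J^2>\psi^2$, and (b) gives

$$Y_I^2\ge\frac{(\psi-\psi^{-2})^2}{1+\psi^{-2}}\ge(\psi^2-2)(1-\psi^{-2})\ge\psi^2-3 .$$

So $\Phi\ge d(\psi^2-3)$ in every case.

It remains to check that the instances are admissible. There are at most $2n\le T$ of them. By (a) and the definition of driving, every squared feature value is at most

$$2\rho q(1-q)^{-n}\le2\rho q\,e^{2Z}\le\frac{S\,e^{S/4}}{2d(e^S-1)}\le\frac1d,$$

where the last step uses $e^S-1\ge Se^{S/2}$. Thus $\|x_t\|\le1$. ∎

**Corollary 1.** *Uniformly over $d\ge2$, $r\ge0$ and $T\ge1$, with $S=S(T)$,*

$$\Psi(d,r,T)=\Theta\big(d\ln(1+S)\big).$$

*As $S\to\infty$, again uniformly,*

$$\Psi(d,r,T)=d\,\big(2\ln S+O(\ln\ln S)\big).$$

*Proof.* The upper bounds follow from Theorem 1. For large $S$, apply Theorem 2 with $\psi^2=2\ln S-10\ln\ln S-27$. For bounded $S$, use its first claim. ∎

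For fixed $d\ge2$ and $r>0$, the optimum is therefore $(2+o(1))\,d\ln\ln T$. For $r=0$ it is $(2+o(1))\,d\ln T$. The second feature is essential, since for $d=1$ the Perceptron keeps $\theta^2\le V_1$ and so $\Psi(1,r,T)\le1$. For comparison, with random signs and $r=0$, the worst-case expectation of $\Phi$ is of order $\ln T$ already for $d=1$ (Chen et al., 2026).

The comparator in Theorem 2 can be taken to be a unit vector. For $r\ge1$, allowing an extra additive term that depends only on $\|u\|$ therefore changes $\sqrt\Psi$ by at most a constant.

## 5 Rare features

### 5.1 Algorithms that keep the Perceptron bound

Call an algorithm *$C$-safe* if $M\le L(v)+C\sqrt M$ on every sequence and for every unit vector $v$. The Perceptron is $1$-safe. More generally, any algorithm satisfying

$$M\le L(v)+c\big(\|v\|\sqrt{L(v)}+\|v\|^2\big)$$

is $2c$-safe: if $L(v)<M$, then $\sqrt{L(v)}+1\le2\sqrt M$.

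**Theorem 3.** *Let $d\ge2$, $C\ge1$ and $s,U>0$, and fix $u=U(1,\dots,1,0)/\sqrt{d-1}$. Suppose that $\ln T\ge36e^{2C^2}$ and $\sqrt T\ge4ds\max\{1,U^2\}$. For every $C$-safe algorithm there is a sequence of length $T$ on which (2) holds, $T/2\le L(u)\le T$, and*

$$M\ge L(u)+\frac{e^{-C^2}}{60\,C}\,\|u\|\sqrt{s\,d\ln T}.$$

*Proof.* Set $x_{t,d}=1/2$ at every step, and let $\xi_t=(y_1+\dots+y_t)/\sqrt t$. This process follows the recursion of Lemma 2 with $q_t=1/t$. Apply safety to each prefix with $v=\pm e_d$. By Lemma 1, we obtain $|\xi_t|\le\psi:=2C$ for all $t$, however the other features are chosen within the unit ball.

Let $t_0=\lceil\sqrt T\rceil$, and use Lemma 2 on steps $t_0+1,\dots,T$. Its hypotheses hold because on these steps $q_t\le T^{-1/2}\le1/(4\psi^4)$, and

$$Z\ge\ln\frac{T+1}{t_0+1}\ge\frac{\ln T}3\ge12e^{2C^2}=12\Gamma .$$

Give each of the first $d-1$ features the value $0$ up to step $t_0$, and the value $\sqrt s\,b_t$ afterwards.

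By (a), $V_i\le s$ for $i<d$, which implies (2). Also by (a),

$$\|x_t\|^2\le\frac14+\frac{ds}{\sqrt T}\le1,\qquad(u^\top x_t)^2\le\frac{U^2ds}{\sqrt T}\le\frac14 .$$

Hence $L(u)\ge T/2$. Lemma 1 and (c) give

$$M-L(u)=U\sqrt{(d-1)s}\,\sum_tb_ty_t\ \ge\ U\sqrt{\frac{ds}2}\cdot\frac{e^{-C^2}}{24C}\sqrt{\frac{\ln T}3}.$$

Since $24\sqrt6<60$ and $M=T$, the theorem follows. ∎

The comparator is fixed before the sequence, so the lower bound holds even for an algorithm that is told $u$, $s$ and $T$. The next result shows that a safe algorithm can match it.

**Theorem 4.** *Let $r=1$, and define*

$$W=\sum_i\frac{e^{Y_i^2/2}}{\sqrt{1+V_i}},\qquad H=1+\sum_iV_i-\|\theta\|^2 .$$

*Run Algorithm 1 with $P=W/H$ if $H>0$, and $P=\infty$ otherwise. Then, for all $u$,*

$$M\le L(u)+\min\Big\{\|u\|\sqrt{1+M},\ \|u\|_D\sqrt{3d\ln(1+M)}\Big\}.$$

*Proof.* The $i$-th term of $W$ is the average of $E_\lambda(\theta_i,V_i)$ over a standard normal $\lambda$. Let $W_\pm$ and $H_\pm$ be the values after the two possible updates. By (4), $W_++W_-\le2W$. Direct expansion gives $H_++H_-=2H$.

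If $P$ is finite, it follows that $W_y\le PH_y$ for at least one sign $y$. For this sign $H_y>0$, because $W_y>0$. So $P$ never exceeds its initial value $d$.

Consequently $H>0$, which gives $\|\theta\|^2\le1+M$. Also $W\le dH\le d(1+M)$. The inequality of arithmetic and geometric means then yields

$$\Phi\le2d\ln(1+M)+\sum_i\ln(1+V_i)\le3d\ln(1+M).$$

Both bounds now follow from Lemma 1. ∎

This algorithm is $\sqrt2$-safe, and under (2) its excess is at most $\|u\|\sqrt{3(1+s)\,d\ln(1+M)}$. For fixed $C\ge\sqrt2$, any $s\ge1$ and large $T$, the optimal excess of $C$-safe algorithms under (2) is therefore of order $\|u\|\sqrt{s\,d\ln T}$. This is the order obtained by Orabona et al. (2015). In particular, no safe algorithm can achieve the iterated logarithm of Theorem 1.

### 5.2 Bounds that charge each feature separately

Without safety, the charge for a feature can be made to depend on that feature alone. For a continuous nondecreasing function $h:[1,\infty)\to[1,\infty)$, consider the guarantee

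$$M\le L(u)+\sum_{i=1}^d|u_i|\sqrt{r+V_i}\;h(r+V_i)\tag{6}$$

on all finite sequences, and define

$$\mathcal I(h)=\int_1^\infty h(v)\,e^{-h(v)^2/2}\,\frac{dv}v .$$

We use the divergence half of the Kolmogorov–Erdős test (Erdős, 1942; Feller, 1943). It states that if $\mathcal I(h)=\infty$, then a simple symmetric random walk $R_n$ almost surely satisfies $R_n\ge\sqrt n\,h(n)$ infinitely often.

**Theorem 5.** *Let $d\ge2$. There exist an algorithm and a number $r\ge1$ such that (6) holds for all $u$ if and only if $\mathcal I(h)<\infty$.*

*Moreover, suppose that $\mathcal I(h)=\infty$ and that an algorithm satisfies (6) just for $u=\pm e_2$. Then for every $s>0$ there is an infinite sequence with $\sum_tx_{t,1}^2\le s$ along which $M-L(e_1)$ is unbounded.*

*Proof.* Assume first that $\mathcal I(h)<\infty$. We use a continuous version of the mixture in Sasai et al. (2019, Section 3). Choose $w_0\ge1$ so that the part of $\mathcal I(h)$ beyond $w_0$ is less than $1/(4d)$. Run Algorithm 1 with

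$$P=\sum_i\int_{w_0}^\infty2E_{h(w)/\sqrt w}(\theta_i,V_i)\;h(w)e^{-h(w)^2/2}\,\frac{dw}w .$$

Initially $P<1/2$, and by (4) it never increases.

Let $r=4w_0$. Fix $i$, put $v=r+V_i$ and $\eta=h(v)$, and suppose that $|\theta_i|\ge\eta\sqrt v$. Consider $w$ in the interval $[v/(1+1/\eta)^2,\,v]$, which lies above $w_0$. Write $k=h(w)\in[1,\eta]$ and $\sigma=\sqrt{v/w}\in[1,1+1/\eta]$. The $i$-th integrand, taken with respect to $dw/w$, is at least

$$k\,e^{k\sigma\eta-k^2\sigma^2/2-k^2/2}=k\,e^{k\sigma(\eta-k)-k^2(\sigma-1)^2/2}\ge k\,e^{\eta-k-1/2}\ge\eta\,e^{-1/2}.$$

Integrating over the interval gives $P\ge2e^{-1/2}\eta\ln(1+1/\eta)\ge2e^{-1/2}\ln2>1/2$, a contradiction. Hence $|\theta_i|<\eta\sqrt v$ for every $i$, and Lemma 1 gives (6).

Now assume that $\mathcal I(h)=\infty$. It suffices to prove the second statement, since its conclusion contradicts (6) for $u=e_1$. Set $x_{t,2}=1/2$ at every step, and set features $3,\dots,d$ to zero. Fix an even integer $m>4r$. By Lemma 1 and (6) for $u=\pm e_2$, the labels satisfy

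$$|y_1+\dots+y_t|<\sqrt{m+t}\;h\Big(\frac{m+t}4\Big)\qquad\text{for all }t\ge1 .\tag{7}$$

For independent uniform signs, the event (7) has probability zero. Otherwise, prefixing $m$ signs that sum to zero would contradict the Kolmogorov–Erdős test for the function $h(\max\{1,v/4\})$, whose integral also diverges. Consequently, after any finite history, there is an $n$ such that at most half of the continuations of length $n$ satisfy (7) throughout.

The adversary proceeds in stages $k=1,2,\dots$. In each stage it takes such an $n$, and applies Lemma 4 in the Appendix to the set of continuations satisfying (7). It plays $x_{t,1}=\delta b_t/k$ for $n$ steps, where $\delta=\min\{1/2,\sqrt{s/2}\}$.

All instances lie in the unit ball, and $\sum_tx_{t,1}^2\le\delta^2\sum_kk^{-2}\le s$. The actual labels satisfy (7), so stage $k$ adds at least $\delta/(12k)$ to $\theta_1$. By Lemma 1, $M-L(e_1)=\theta_1$, which is unbounded. ∎

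For example, if $h(v)^2=2\ln\ln v+c\ln\ln\ln v$ for large $v$, then (6) is attainable exactly when $c>3$. When $c\le3$, imposing it on a single feature rules out every bound for another feature that depends only on that feature's sum of squares.

## 6 The diagonal second-order Perceptron

We close by showing that Theorems 1 and 4 cannot be obtained from a better analysis of the original algorithm. Recall that it predicts with the sign of the score $\sum_i\theta_ix_{t,i}/(r+V_i+x_{t,i}^2)$.

**Theorem 6.** *Let $d\ge3$, $0<\gamma\le1/20$ and $0<r<1/(2000\gamma^2)$. There are a vector $u$ with $\|u\|^2=1/(2\gamma^2)$ and a sequence of length*

$$T=\Big\lfloor\frac{d-2}{800\gamma^2}\ln\frac1{2000\,r\gamma^2}\Big\rfloor$$

*such that $L(u)=0$ and the diagonal second-order Perceptron errs at every step.*

*Proof.* Let $m=d-2$ and $\varepsilon=400\gamma^2/m\le1$. Put $a_0=0$ and $a_t=\sqrt{r\varepsilon}\,(1+\varepsilon)^t$ for $t\ge1$. Choose examples with

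$$y_tx_t=\Big(\gamma+\tfrac{(-1)^t}4,\ \gamma-\tfrac{(-1)^t}4,\ f_t,\dots,f_t\Big),\qquad f_t=(-1)^t(a_t+a_{t-1}).$$

The vector $u=(1,1,0,\dots,0)/(2\gamma)$ has $y_tu^\top x_t=1$ for all $t$. For $t\le T$ we have $ma_t^2\le400r\gamma^2e^{2\varepsilon T}\le1/5$. Hence $\|x_t\|^2\le2\gamma^2+1/8+4/5\le1$.

The first score is zero, and we choose $y_1$ opposite to the prediction. Let $t\ge2$, and assume that all earlier steps were mistakes. We bound $y_t$ times the score.

Put $B=r+t(\gamma^2+1/16)$. The first two features together contribute

$$\frac{2\gamma^2(t-1)-1/8}B\quad(t\text{ even}),\qquad2\gamma^2(t-1)\,\frac{B-1/8}{B^2-\gamma^2/4}\quad(t\text{ odd}).$$

Since $B\ge2\gamma^2$, both expressions are at most $2\gamma^2t/B\le32\gamma^2$.

Each remaining feature has $\theta_i=(-1)^{t-1}a_{t-1}$, and its denominator is

$$r+\sum_{j\le t}f_j^2\le\frac{a_t^2}\varepsilon+4a_t^2\,\frac{(1+\varepsilon)^2}{2\varepsilon}\le\frac{9a_t^2}\varepsilon .$$

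Since $a_{t-1}\ge a_t/2$, it contributes at most $-\frac34a_t^2\cdot\varepsilon/(9a_t^2)=-\varepsilon/12$. The total is at most $32\gamma^2-400\gamma^2/12<0$, so step $t$ is a mistake. ∎

The Perceptron makes at most $1/(2\gamma^2)$ mistakes on this sequence. Since every step is a mistake, the example also applies to the aggressive diagonal algorithm of Orabona et al. (2015).

Now fix $d$ and $r$, and let $\gamma\to0$. Eventually $\|u\|_D^2\le T/\gamma^2$, and so

$$\frac{(M-L(u))^2}{\|u\|_D^2}\ge\gamma^2T=\big(1+o(1)\big)\frac{d-2}{800}\ln T .$$

Thus (1) is tight for this algorithm. The unit vector $v=u/\|u\|$ has $M-L(v)=\sqrt2\,\gamma T$, so the algorithm is also not $C$-safe for any $C$.

## 7 Conclusions

The diagonal mistake bound (1) can be strengthened in two incompatible ways. Its logarithm can be replaced by an iterated logarithm, whose leading constant is optimal. Alternatively, it can be combined with the Perceptron's bound, in which case the logarithm is necessary. Both limits arise because an adversary can turn a well-balanced frequent feature into an imbalance on a rare one.

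Our general lower bounds concern deterministic algorithms, real-valued features, noisy sequences, and bounds with coefficient one on $L(u)$. Determinism cannot be dropped, since randomized predictions achieve $L(u)+O(\|u\|^2)$ mistakes in expectation (van der Hoeven, 2020). We have not determined the best dependence on $C$ in Theorem 3, or the exact second-order term in Corollary 1.

## Technical lemmas

**Lemma 3.** *For all real $Y$ and all $q\in[0,1]$:*

*(a) $\frac12g(\sqrt{1-q}\,Y+\sqrt q)+\frac12g(\sqrt{1-q}\,Y-\sqrt q)\le g(Y)+0.6\,q$;*

*(b) with $w=Y^2/2$, we have $g(Y)\ge w$ and $1+g(Y)\ge(e^w-1)/w$, where the last ratio is $1$ at $w=0$.*

*Proof.* Termwise integration gives

$$g(Y)=\sum_{k\ge1}c_kY^{2k},\qquad c_k=\frac{2^{k-1}(k-1)!}{(2k)!}.$$

Here $c_1=1/2$ and

$$\frac1{2(k+2)}\le\frac{c_{k+1}}{c_k}=\frac k{(2k+1)(k+1)}\le\frac16 .$$

The lower estimate gives $c_k\ge2^{-k}/(k+1)!$, which together with $c_1=1/2$ proves (b). The upper estimate gives $g(\sqrt q)\le q\,g(1)\le0.6\,q$.

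By the addition formula for $\cosh$, the left-hand side of (a) equals

$$g(\sqrt q)+\int_0^\infty\Big(\cosh\big(\lambda\sqrt{1-q}\,Y\big)-1\Big)\cosh(\lambda\sqrt q)\,e^{-\lambda^2/2}\,\frac{d\lambda}\lambda .$$

If $q=1$, the integral vanishes. Otherwise, use $\cosh(\lambda\sqrt q)\le e^{\lambda^2q/2}$ and change variables to $\lambda\sqrt{1-q}$. This bounds the integral by $g(Y)$. ∎

**Lemma 4.** *Let $F\subseteq\{-1,+1\}^n$ contain at most half of all sign sequences. There are stakes such that $\sum_tb_t^2\le1$ on every sequence, and $\sum_tb_ty_t\ge1/12$ on every sequence in $F$.*

*Proof.* For uniform signs, let $X_t$ be the conditional probability of the complement of $F$ given $y_1,\dots,y_t$. Then $X_0\ge1/2$ and $X_t=X_{t-1}+\beta_ty_t$, where $\beta_t$ depends only on the earlier signs and $|\beta_t|\le1/2$.

Let $\tau$ be the first $t$ with $\sum_{j\le t}\beta_j^2\ge1$, or $n$ if there is none. Set $b_t=-\frac23X_{t-1}\beta_t$ for $t\le\tau$, and $b_t=0$ afterwards. Then $\sum_tb_t^2\le\frac49\cdot\frac54\le1$. Summing the identity $X_t^2-X_{t-1}^2=2X_{t-1}\beta_ty_t+\beta_t^2$ gives

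$$3\sum_tb_ty_t=X_0^2-X_\tau^2+\sum_{t\le\tau}\beta_t^2 .$$

On $F$, either the last sum is at least $1\ge X_\tau^2$, or $\tau=n$ and $X_\tau=0$. In both cases the right-hand side is at least $X_0^2\ge1/4$. ∎
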